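# The Menu Cost of the Invisible Hand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching market with $n$ unit-demand buyers and known valuations, a seller who resets item prices between arrivals can guarantee the optimal social welfare. The known schemes may rewrite every price tag after every arrival. We ask how many tags actually have to change, and show that $O(n\sqrt{\log n})$ changes in total suffice, for every arrival order and every tie-breaking. This requires leaving equilibrium. If the posted prices must always be Walrasian, then $\frac12 n\log_2 n+O(n)$ changes suffice and the leading term cannot be improved.

Our upper bounds hold even if buyers may ignore the prices and make any purchase consistent with optimal welfare. In this stronger model we prove that $n\sqrt{\log n}$ is the correct order. In the same model, with $n$ items and prices that may only fall, the correct order is $n^{3/2}$. For unrestricted prices and buyers who always maximize utility, we know only a linear lower bound.

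## 1 Introduction

Fixed prices cannot coordinate buyers who arrive one at a time and break ties as they please. Cohen-Addad, Eden, Feldman and Fiat [7] gave a market with three unit-demand buyers in which any fixed prices may lose a third of the welfare. They also showed that the loss disappears in every matching market if the seller may set new prices before each arrival. Their scheme recomputes all prices each time, so with $n$ buyers and $n$ items it may change on the order of $n^2$ price tags. Changing a tag has a cost, which economists call a *menu cost*. How many changes does optimal welfare require?

Consider two rings, $A$ and $B$. Each has $k$ items arranged in a circle, with one buyer between every two neighboring items who values both at one. Alice, a buyer on $A$, also values one item of $B$ at one. There is one more item, $c$, and one more buyer, Carl. Item $c$ is worth one to Carl and to Bob, a buyer on $B$. Carl also values one item of $A$ at one. All other values are zero.

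Let every item cost $1/2$, and suppose that Carl arrives and buys $c$. The buyers on $B$ now need all the items of $B$, so Alice must be kept away from them. Walrasian prices are uniform on each ring, so a seller who insists on them must reprice a whole ring, at a cost of $k$ changes. A seller who does not insist can mark down one of Alice's two items on $A$ and leave the rest alone.

Such local fixes are harder to sustain in a large market. A marked-down item attracts other buyers, and after later sales it may become a wrong choice for some of them. Their items must then be marked down in turn. Our main result is that the total work can nevertheless be kept very small.

**Main Theorem:** Every matching market with $n\ge2$ buyers has a dynamic item pricing scheme that achieves the optimal social welfare, for every arrival order and tie-breaking, with $O(n\sqrt{\log n})$ price changes in total. A randomized version runs in expected polynomial time, always achieves the optimal welfare, and meets the bound in expectation.

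The scheme does not depend on a buyer picking her best item. It depends only on her purchase being compatible with an optimal allocation. It therefore tolerates harmless mistakes, and pre-orders that are honored whatever the current prices. We call such a scheme *resilient*. We also prove the following.

- For resilient schemes the Main Theorem is tight: $\Omega(n\sqrt{\log n})$ changes may be needed, even when all values are 0 or 1.
- A deterministic polynomial-time scheme achieves the optimal welfare, always posts Walrasian prices, and changes each price at most $1+\log_2 n$ times. Its total is at most $\frac12n\log_2n+n$. For $n=2^k-1$ there is a market in which every optimal Walrasian scheme needs $\frac12n\log_2n-n$ changes, even if all buyers maximize utility.
- If there are $n$ items and prices may never rise, resilient schemes need $\Theta(n^{3/2})$ changes in the worst case.

The square root comes from balancing two costs. A buyer with few acceptable items can lose one only a few times, so the seller can afford to attend to her each time. Buyers with many acceptable items can share a sparse random set of discounted items, which is redrawn at most a logarithmic number of times per item. The difficulty is that the discounted items are the ones that get sold, and the arrival order may depend on them. We handle this by showing that the relevant part of a history can be described with $O(\log\log n)$ bits per buyer, which allows a union bound over all histories.

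One question remains open. A seller whose buyers always maximize utility can use prices to choose among the optimal allocations, and our lower bound for resilient schemes does not apply to him. Disjoint copies of the three-buyer market of [7] force $\lfloor n/3\rfloor$ changes. We do not know whether $O(n)$ changes always suffice in that model.

### 1.1 Related Work

The failure of Walrasian prices under uncoordinated tie-breaking was studied in [7, 11], and static prices for binary unit-demand buyers in [9]. Optimal dynamic pricing was extended to classes of multi-demand and matroid rank valuations in [2, 4, 5, 14]. For matching markets, [2] posts strictly complementary Walrasian prices, recomputed at each step. To our knowledge, none of these works gives a nontrivial bound on the number of price changes in general matching markets.

The closest work is by Bérczi, Codazzi, Golak and Grigoriev [3], who obtain optimal schemes whose prices only rise or only fall. They fix one dual solution and perturb it along a topological order of strongly connected components. We use the same starting point. Their falling-price scheme changes every remaining price at every step. Menu costs go back to [12, 17], and a limited number of price changes has been studied for revenue maximization with unknown demand [6].

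We borrow several techniques. Updating only the smaller parts of a split is a classical device [10]. Nested intervals for maintaining a topological order appear in [15]. Treating low degrees directly and high degrees by a hitting set is familiar from [1]. Our union bound over counter values is in the spirit of Moser and Tardos [13].

### 1.2 Paper Structure

Section 2 defines the model. Section 3 proves the Main Theorem, and Section 4 proves the matching lower bound for resilient schemes. Section 5 treats Walrasian prices and prices that only fall.

## 2 Model and Preliminaries

There are $n\ge 2$ buyers and $m$ items, and the seller knows the value $v_i(j)\ge0$ of each buyer $i$ for each item $j$. Buyers arrive one at a time, and each takes at most one item. A *history* lists the buyers who have arrived and what they took. A *scheme* maps each history to nonnegative prices $p$ on the unsold items. The next buyer is chosen by an adversary who sees these prices. Her utility is $v_i(j)-p(j)$ for item $j$, and zero for leaving empty-handed. A *price change* is a step together with an item that is still unsold and whose price differs from the previous step. Logarithms are to base 2.

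A history is *efficient* if it can be completed to a matching of maximum total value. Prices are *safe* at an efficient history if every utility-maximizing choice of every remaining buyer keeps the history efficient. We consider two types of schemes.

**Optimal Scheme:** The prices are safe at every history produced by utility-maximizing buyers. The *cost* is the largest number of price changes along such a history.

**Resilient Scheme:** The prices are safe at every efficient history. The *resilient cost* is the largest number of price changes along an efficient history.

A resilient scheme is optimal, and its cost is at most its resilient cost.

Prices are *Walrasian* if some matching gives every buyer a utility-maximizing choice and leaves only zero-priced items unsold. Such prices exist and can be computed in polynomial time. The matchings that they support in this way are exactly the optimal ones [16].

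### 2.1 Legal Edges and Components

Let $H$ be a bipartite graph on buyers and items that has a perfect matching. An edge is *legal* if it lies in some perfect matching. The *components* of $H$ are the connected components of its legal edges. A component has equally many buyers and items, and this number is its *size*. We use the following standard facts [8]. They follow by contracting a perfect matching and directing the other edges from buyers to items, which turns the components into strongly connected components.

**Lemma 2.1.**

(a) An edge of $H$ is legal if and only if its ends lie in the same component.

(b) The components can be ordered so that every illegal edge joins a buyer to an item in a later component.

(c) Let $ij$ be a legal edge in a component $C$. The components of $H-i-j$ are the other components of $H$, together with the components of $H[C]-i-j$.

Fix Walrasian prices $p^*$ for the initial market, and let $u_i$ be the maximum utility of buyer $i$ at these prices. Add $n+1$ dummy items and $m+1$ dummy buyers, with all their values, prices and utilities equal to zero. Dummy buyers never arrive. Leaving empty-handed is recorded as buying a dummy item.

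The *slack* of a pair is $u_i+p^*(j)-v_i(j)\ge0$. Let $G$ be the graph of pairs with zero slack, and let $\mathrm{Adj}(i)$ be the set of neighbors of buyer $i$. By complementary slackness, the optimal matchings of the market are exactly the restrictions of perfect matchings of $G$ to real buyers and items.

Let $G_t$ be what remains of $G$ after $t$ purchases. A history is efficient if and only if each purchase is a legal edge of the graph remaining when it is made. Write $L_t(i)$ for the set of items joined to $i$ by legal edges of $G_t$. By Lemma 2.1, this is the intersection of $\mathrm{Adj}(i)$ with the component of $i$, and it only shrinks over time.

There are always more dummy items than real buyers. Hence some edge between two dummies is legal, and by symmetry all such edges are. So all dummies lie in one component, which we call the *root*. Every other component contains only real buyers. It follows that the components that ever separate from the root, including those separate from the start, have total size at most $n$.

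## 3 Optimal Pricing with Few Price Changes

Put $R=n+m+1$. Let $\eta$ be the smallest positive slack, or 1 if there is none, and let $\epsilon=\eta/(3R)$. All our schemes post prices of the form
$$p(j)=p^*(j)+\epsilon\, x(j).$$
We call $x(j)$ the *offset* of item $j$.

**Definition 3.1.** Offsets in $[-R,R]$ are *good* for $G_t$ if:

1. $x(j)=0$ for dummy items, and $x(j)\ge0$ whenever $p^*(j)=0$;
2. for every illegal edge $ij$ of $G_t$ with $i$ real, some $g\in L_t(i)$ has $x(g)<x(j)$.

**Lemma 3.2.** Good offsets give nonnegative, safe prices.

**Proof:** A positive $p^*(j)$ is the slack between $j$ and a dummy buyer, so it is at least $\eta$. Together with property 1, this gives nonnegativity. The utility of $i$ for $j$ is $u_i$, minus the slack of $ij$, minus $\epsilon x(j)$. Since $2R\epsilon<\eta$, her best choices are her neighbors in $G_t$ of smallest offset. These are legal by property 2. ∎

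### 3.1 Levels and Dynasties

Let $\delta_t=(8n+1)^{-t}$. The $t$-th purchase takes place in some component $C$. It splits the rest of $C$ into parts $C_1,\dots,C_r$, which we order as in Lemma 2.1(b). If $r\ge1$, one part $C_h$ is the *heir*. The heir of the root is the new root, and the heir of any other component is a largest part.

Every component has a *level*. The parts receive the levels
$$\lambda(C_k)=\lambda(C)+(k-h)\delta_t .$$
At time 0 we apply the same rule, treating all of $G$ as a root of level 0. Thus the heir keeps its level, and the root always has level 0. Write $\lambda_t(y)$ for the level of the component of vertex $y$ in $G_t$.

**Lemma 3.3.**

(a) If $t'\ge t$ and $y$ is in $G_{t'}$, then $|\lambda_{t'}(y)-\lambda_t(y)|\le\delta_t/8$.

(b) If $ij$ is an illegal edge of $G_t$, then $\lambda_t(j)\ge\lambda_t(i)+\delta_t$.

(c) If $p^*(j)=0$, then $\lambda_t(j)\ge0$.

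**Proof:** A split has at most $n$ parts besides the heir, and $n\sum_{t'>t}\delta_{t'}=\delta_t/8$. This gives (a).

At the time $t_0$ when an edge first becomes illegal, its two levels differ by at least $\delta_{t_0}$. At any $t>t_0$ they differ by at least $\frac34\delta_{t_0}\ge\delta_t$, by (a). This gives (b).

An item with $p^*(j)=0$ is adjacent to the dummy buyers. So it is in the root, or (b) applies. ∎

Each part other than the heir founds a *dynasty*, which consists of that part and its successive heirs. We identify a dynasty with its vertex set at its founding, and define its size accordingly. A dynasty that splits from the root has *depth* 1. One that splits from a dynasty $Q$ of depth $d$ is a *child* of $Q$ and has depth $d+1$. A child has less than half the size of its parent, so every depth is at most
$$D=1+\lfloor\log n\rfloor .$$

> **[Running example]** In the market with two rings, take $p^*=1/2$ on all real items. The real buyers and items form one component, say of level 1. When Carl buys $c$, it splits into $A$ followed by $B$. If $B$ is the heir, it stays at level 1. Ring $A$ founds a dynasty of depth 2, at level $1-\delta_1$.

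### 3.2 The Pricing Scheme

The levels themselves are good offsets, but following them requires too many changes. We keep only some items, called *pinned*, at their exact level. The others stay slightly above it.

A *token* is a pair $(j,d)$ of an item and a depth. Let $\rho=1/\lceil\sqrt D\,\rceil$. When a dynasty of depth 1 is founded, each token of each of its items receives a counter $c(j,d)=0$. It also receives an independent random threshold $\tau(j,d)$, with
$$\Pr[\tau(j,d)=k]=(1-\rho)^{k-1}\rho,\qquad k=1,2,\dots$$

> **Sticky-Prices**
>
> At time 0, pin every item and set $x(j)=\lambda_0(j)$. After the $t$-th purchase:
>
> 1. *Release.* Unpin every pinned item $j$ that lies in a new part other than the heir, and set $x(j)=\lambda_t(j)+\delta_t/2$.
> 2. *Repair.* Consider in turn each remaining real buyer $i$ with $L_t(i)\ne L_{t-1}(i)$. While $L_t(i)$ has no pinned item, perform the following *round*, where $d$ is the depth of her current dynasty.
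>    - Add one to $c(j,d)$ for every $j\in L_t(i)$.
>    - Pin each $j\in L_t(i)$ with $c(j,d)=\tau(j,d)$, and set $x(j)=\lambda_t(j)$.

Items in the root are never released, so rounds occur only outside the root. An item pinned at depth $d$ stays pinned until it is sold or enters a child dynasty, and no round touches its counter in the meantime. Hence $c\le\tau$ always. The number of pins made after time 0 equals the number of tokens that end with $c=\tau$.

> **[Running example]** After Carl leaves, the items of $A$ are released. Alice is the only buyer on $A$ whose legal set changed, so at most two items of $A$ are pinned again. Each of the others keeps its new price through all later splits, until a repair pins it.

**Theorem 3.4.** Sticky-Prices is resilient for every choice of thresholds. It makes $O(n\sqrt{\log n})$ price changes in expectation, even if the efficient history is chosen by an adversary who sees all thresholds drawn so far. Some deterministic choice of thresholds gives resilient cost $O(n\sqrt{\log n})$.

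We first check that the prices are safe.

**Lemma 3.5.** The offsets of Sticky-Prices are always good.

**Proof:** A pinned item has offset equal to its level. An item released at time $t$ starts $\delta_t/2$ above its level, and its level later moves by at most $\delta_t/8$. So every offset is at least the current level. Lemma 3.3 then gives property 1, and also $|x|\le n+1$.

Let $ij$ be illegal at time $t'$, with $i$ real. Let $t\le t'$ be the last time at which the legal set of $i$ changed, or 0 if it never did. Some $g\in L_t(i)=L_{t'}(i)$ was pinned at the end of step $t$. Whatever releases and pins happen to $g$ afterwards, at time $t'$ we have
$$x(g)\le\lambda_t(i)+\delta_t/8+\delta_{t+1}/2<\lambda_t(i)+\delta_t/4 .$$
The edge $ij$ was already illegal at time $t$, because $j\notin L_t(i)$. Therefore
$$x(j)\ge\lambda_{t'}(j)\ge\lambda_t(j)-\delta_t/8\ge\lambda_t(i)+7\delta_t/8 .$$
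This is property 2. ∎

### 3.3 Counting the Pins

Fix a dynasty $P$ of depth 1 and size $s$. A *continuation* is a way to finish the history efficiently after $P$ is founded. In every continuation all vertices of $P$ are traded. The set of continuations does not depend on the thresholds. In this subsection, "dynasty" means $P$ or one of its descendants.

Call a dynasty *large* if its size is at least $D$. The *skeleton* of a continuation is the list of its large dynasties in order of founding, with ties broken by a fixed rule. Their depths and parents can be read off from inclusion.

**Lemma 3.6.** There are at most $2^sD^{2s}$ skeletons.

**Proof:** Label each of the $2s$ vertices of $P$ with the depth at which it is traded. There are at most $D^{2s}$ labelings. We claim that the labeling determines all dynasties.

Let $Q$ be a dynasty of depth $d$. In $G[Q]$, perform only the purchases made in $Q$ itself, in their original order, and omit those made in its descendants. By Lemma 2.1(c), the same children split off, and they then remain untouched. So the children of $Q$ are the components of $G[Q]$ after its vertices labeled $d$ are deleted. The claim follows by induction on $d$.

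For each large dynasty, consider its last component of size at least $D$. All parts of this component have size below $D$, since the heir is a largest part. Components at different times are nested or disjoint, so the chosen components are pairwise disjoint. Hence there are at most $s/D$ large dynasties. They can be ordered in at most $s^{s/D}\le2^s$ ways. ∎

Call a token $(j,d)$ *ordinary* if $j$ belongs to a large dynasty of depth $d+1$. This depends only on the skeleton. The next lemma says that the skeleton leaves few possibilities for the effect of a round on the ordinary tokens.

**Lemma 3.7.** For every skeleton $\sigma$ and buyer $i\in P$ there is a family $\mathcal F_i^\sigma$ of nonempty sets of ordinary tokens with the following properties.

1. It contains at most two sets of each cardinality.
2. In every continuation with skeleton $\sigma$, and for all thresholds, the ordinary tokens incremented in a round for $i$ form a member of $\mathcal F_i^\sigma$ or the empty set.

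**Proof:** Let $Q_1\supset\dots\supset Q_r$ be the large dynasties containing $i$, so that $Q_d$ has depth $d$. A *tail* of $Q_d$ is the union of a suffix of its list of large children. For $d<r$ we allow only tails that contain $Q_{d+1}$. A *candidate* is a pair $(S,d)$ such that $S=\mathrm{Adj}(i)\cap T$ is nonempty and $T$ is a tail of $Q_d$.

The tails of one dynasty are nested. For $d<r$, every tail of $Q_d$ contains $Q_{d+1}$, and hence all deeper tails. So the sets $S$ form a chain, with at most one set of each cardinality. For each $S$, keep its two candidates of smallest depth, or its only candidate. Let $\mathcal F_i^\sigma$ consist of the sets $S\times\{d\}$ for the kept candidates. Property 1 holds.

Consider a round for $i$ at time $t$ and depth $d$ that increments an ordinary token. Her current dynasty has a large child, so it is large and equals $Q_d$. Its large children founded after time $t$ lie inside her current component, and the others are disjoint from that component. The former make up a tail $T$, since they include $Q_{d+1}$ when $d<r$. The ordinary tokens incremented are therefore $S\times\{d\}$, where
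$$S=L_t(i)\cap T=\mathrm{Adj}(i)\cap T .$$
Thus $(S,d)$ is a candidate.

Suppose it was not kept. Then $S$ also arises from a tail at some depth at most $d-2$, and that tail contains $Q_{d-1}$. The depth of $i$ grows by at most one per step, so her component at time $t-1$ lies inside $Q_{d-1}$. Hence
$$L_{t-1}(i)\subseteq \mathrm{Adj}(i)\cap Q_{d-1}\subseteq S\subseteq L_t(i).$$
So her legal set did not change at time $t$, and no round was performed for her. This is a contradiction. ∎

**Lemma 3.8.** Let $W$ be the maximum, over all continuations, of the number of pins that repairs make on items of $P$. Then $\mathbb E[W]=O(s\sqrt D)$.

**Proof:** Consider a token $(j,d)$ that is incremented but is not ordinary. The dynasty of depth $d$ containing $j$ is either not large, or is the last large dynasty containing $j$. Sizes halve with depth, so each item has at most $2+\log D$ such tokens. Therefore $W\le s(2+\log D)+W'$, where $W'$ is the maximum number of pins due to ordinary tokens.

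For a nonnegative integer vector $a$ indexed by the $sD$ tokens, define the random variable
$$X(a)=\mathbf 1[a\le\tau]\cdot2^{|\{y\,:\,a(y)=\tau(y)\}|}.$$
It is a product of independent factors, one per token. A token with $a(y)=0$ contributes 1. A token with $a(y)=k\ge1$ contributes, in expectation,
$$(1-\rho)^k+2(1-\rho)^{k-1}\rho=(1-\rho)^{k-1}(1+\rho)\le e^{2\rho-\rho k}.$$
Hence
$$\mathbb E[X(a)]\le\exp\big(2\rho sD-\rho\|a\|_1\big).\tag{1}$$

Fix a skeleton $\sigma$. Let $\mu$ assign a nonnegative integer to each pair $(i,F)$ with $F\in\mathcal F_i^\sigma$, and put $a_{\sigma,\mu}=\sum\mu(i,F)\,\mathbf 1_F$. Define
$$Z=\sum_\sigma\sum_\mu X(a_{\sigma,\mu}).$$
Take the final counters of any continuation and set the non-ordinary entries to zero. By Lemma 3.7 the result is one of the vectors $a_{\sigma,\mu}$, and it is at most $\tau$. So $2^{W'}\le Z$.

We sum (1) over $\mu$ as a product of geometric series. Each buyer has at most two sets of each cardinality $k$, so Lemma 3.6 gives
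$$\mathbb E[Z]\le2^sD^{2s}\,e^{2\rho sD}\prod_{k\ge1}\big(1-e^{-\rho k}\big)^{-2s}.$$
The product is controlled by the classical estimate for the generating function of integer partitions:
$$\sum_{k\ge1}-\ln\big(1-e^{-\rho k}\big)=\sum_{l\ge1}\frac1{l\,(e^{\rho l}-1)}\le\frac{\pi^2}{6\rho}.$$
By Jensen's inequality,
$$\mathbb E[W']\le\log\mathbb E[Z]=O\big(s\log D+\rho sD+s/\rho\big)=O(s\sqrt D).\qquad∎$$

**Proof of Theorem 3.4:** Resilience follows from Lemmas 3.2 and 3.5.

Every price change comes from a release or a pin. Every release undoes a pin, and at most $n$ items are ever outside the root. So the number of changes is at most $n$ plus twice the number of pins made by repairs.

Each dynasty of depth 1 gets fresh thresholds, so Lemma 3.8 applies conditionally on everything that precedes its founding. The sizes of these dynasties sum to at most $n$. This gives the bound in expectation. For a deterministic scheme, give each dynasty of depth 1 thresholds for which $W\le\mathbb E[W]$. ∎

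Each step needs one matching computation and one computation of strongly connected components. The offsets have $O(n\log n)$ bits, and the thresholds have mean $1/\rho$. So the randomized scheme runs in expected polynomial time, which completes the proof of the Main Theorem. We do not claim that the deterministic thresholds can be found efficiently.

## 4 Impossibility Result for Resilient Schemes

All our lower bounds use *binary* markets. In these, every value is 0 or 1, and a buyer *likes* the items she values at 1. The liked pairs will contain a perfect matching, so the optimal allocations are the perfect matchings of liked pairs. We say that an item is legal for a buyer if she gets it in some optimal completion of the history.

**Observation 4.1.** At safe prices, if a buyer likes an unsold item $j$ that is illegal for her, then some item legal for her is strictly cheaper than $j$.

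**Proof:** Her best choices are legal, so they have value 1, and $j$ is not among them. ∎

**Theorem 4.2.** For all sufficiently large $n$ there is a binary market with $n$ buyers and $n$ items in which every resilient scheme has resilient cost $\Omega(n\sqrt{\log n})$.

**Proof:** Let $q$ be a prime, and consider the $q^2$ points and the $q^2$ non-vertical lines of $\mathbb F_q^2$. Every point lies on $q$ of these lines, and two lines share at most one point. Let $U$ be the set of 0/1 vectors indexed by the points. Write $w^a$ for the vector $w\in U$ with coordinate $a$ flipped.

*The market.* For each $w\in U$ there is a *site*. It has an item $z_{w,\ell}$ for every line $\ell$, an item $h_{w,a}$ for every point $a$, and the following buyers.

- The line buyer $(w,\ell)$ likes $z_{w,\ell}$ and the items $h_{w,a}$ with $a\in\ell$.
- The point buyer $(w,a)$ likes $h_{w,a}$ and all items of site $w^a$.

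There are $n_q=2q^22^{q^2}$ buyers and as many items. Giving $z_{w,\ell}$ to $(w,\ell)$ and $h_{w,a}$ to $(w,a)$ is a perfect matching. All purchases below belong to it, so the history is efficient.

*The history.* There is one phase for each point $a$. In it the adversary chooses a bit $\beta$, and every point buyer $(w,a)$ with $w_a=\beta$ arrives and takes $h_{w,a}$.

For each line $\ell\ni a$, let $Y_{w,\ell}$ be the set of unsold items liked by $(w,\ell)$, other than $h_{w,a}$. These sets are nonempty and pairwise disjoint, and none of their items is sold during the phase. Let $f(w,\ell)$ be the current minimum price in $Y_{w,\ell}$.

*What safety requires.* After the phase, the remaining buyers of the sites with $w_a=\beta$ like only items of those sites, and they need all of them. Fix $w$ with $w_a\ne\beta$. The only legal item for $(w,a)$ is now $h_{w,a}$. By Observation 4.1, it is strictly cheaper than every unsold item of site $w^a$.

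The item $h_{w,a}$ is also illegal for each line buyer $(w,\ell)$ with $\ell\ni a$. Applying the observation again gives
$$f(w,\ell)<p(h_{w,a})<f(w^a,\ell).\tag{2}$$

*The cost.* There are $2^{q^2-1}q$ pairs consisting of an edge $\{w,w^a\}$ and a line $\ell\ni a$. For each pair, the two values of $\beta$ require opposite strict inequalities between $f(w,\ell)$ and $f(w^a,\ell)$. The adversary chooses $\beta$ so that at least half of the required inequalities fail at the start of the phase.

Each failing inequality forces a price change in $Y_{w,\ell}\cup Y_{w^a,\ell}$ during the phase, and these unions are disjoint. Over all $q^2$ phases, the number of changes is at least
$$q^2\cdot2^{q^2-2}q=n_q\,q/8 .$$

Given $n$, take the largest prime $q$ with $n_q\le n$. Bertrand's postulate gives $q=\Omega(\sqrt{\log n})$. Use $\lfloor n/n_q\rfloor$ disjoint copies of the market, padded with buyers who each like one private item. The copies contain at least $n/2$ buyers, and the adversary treats them one after another. ∎

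## 5 The Cost of Restricting the Prices

Sticky-Prices leaves equilibrium, and it moves prices in both directions. We show that it needs both freedoms to achieve its resilient cost.

### 5.1 Walrasian Prices

Call a scheme *Walrasian* if its prices are always Walrasian for the remaining buyers and items.

**Theorem 5.1.** Every matching market has a deterministic polynomial-time resilient Walrasian scheme that changes each price at most $1+\log n$ times and has resilient cost at most $\frac12n\log n+n$.

For $n=2^k-1$ there is a binary market in which every optimal Walrasian scheme has cost at least $\frac12n\log n-n$.

**Proof:** *Upper bound.* Set $x(j)=\lambda_t(j)$ for every item. These offsets are good by Lemma 3.3. All legal items of a buyer have the same offset, so all of them maximize her utility. In a perfect matching of $G_t$, an item matched to a dummy buyer has $p^*(j)=0$ and lies in the root, so its price is zero. The prices are therefore Walrasian.

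A price changes only when its item enters a new dynasty, which happens at most $D$ times. Leaving the root accounts for at most $n$ changes in total.

For the other changes, give each non-root component of size $s$ the potential $\phi(s)=\frac12s\log s$. The binary entropy of $y$ is at least $2y$ on $[0,\frac12]$, so
$$\phi(a+b)\ge\phi(a)+\phi(b)+b\qquad\text{for }a\ge b\ge1 .$$
Apply this while adding the other parts of a split to the heir, one at a time. It shows that the potential drops by at least the number of changed prices. The components that separate from the root bring in total potential at most $\phi(n)$.

*Lower bound.* A digraph defines a binary market. Each vertex is both a buyer and an item, and each buyer likes her own item and those of her out-neighbors. The purchase along an arc is legal exactly when the arc lies on a directed cycle.

Walrasian prices support every optimal matching. So a buyer's own item is always among her best choices, and prices are constant on each strongly connected component.

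Let $K_1$ be a single vertex. Build $K_d$ from two copies $A,B$ of $K_{d-1}$ and a new vertex $c$. Add one arc from $A$ to $B$, one from $B$ to $c$, and one from $c$ to $A$. Then $K_d$ is strongly connected and has $2^d-1$ vertices.

Start from $K_k$. Whenever a copy of $K_d$ with $d\ge2$ is a strongly connected component of what remains, its buyer $c$ arrives and takes her own item. Before this, $A$ and $B$ have a common price. Afterwards each has a constant price, and $A$ is strictly cheaper than $B$ by Observation 4.1. So all prices in $A$ or all prices in $B$ change. The total is at least
$$\sum_{d=2}^k2^{k-d}(2^{d-1}-1)=\frac{k(n+1)}2-n\ge\frac12n\log n-n.\qquad∎$$

### 5.2 Prices That Only Fall

A *markdown* scheme never raises a price. Optimal markdown schemes were constructed in [3].

**Theorem 5.2.** Every matching market with $n$ buyers and $m$ items has a deterministic polynomial-time resilient markdown scheme of resilient cost $O(n\sqrt m)$.

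For all sufficiently large $n$ there is a binary market with $m=n$ in which every resilient markdown scheme has resilient cost $\Omega(n^{3/2})$.

**Proof:** *Upper bound.* We use different levels. Give $G$ the integer interval $[1,R]$. At time 0 and at each split, give the parts disjoint subintervals, with lengths equal to their sizes and in the order of Lemma 2.1(b). Every illegal edge then leads from a buyer to an item whose interval is further right.

The level of a component is the right endpoint of its interval, reduced by $R+1$ if the interval lies to the left of the root's. Levels never increase, and they are negative exactly to the left of the root. If $ij$ is illegal at time $t$, the interval of $j$ always stays to the right of the interval that $i$ had at time $t$. If moreover $\lambda_t(i)>0$, it stays to the right of the root. In either case,
$$\lambda_{t'}(j)>\lambda_t(i)\qquad\text{for all }t'\ge t.\tag{3}$$

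Dummy items have offset 0, and real items start at their levels. At time $t\ge1$, let $N_t$ be the set of remaining real buyers whose legal set has just changed and contains no dummy item. Choose a set of real items that meets $L_t(i)$ for every $i\in N_t$, and lower their offsets to their current levels.

The offset of a real item is never below its level. Items with $p^*(j)=0$ are adjacent to the dummy buyers, so they are never to the left of the root. This gives property 1 of good offsets.

For property 2, let $ij$ be illegal, and let $t$ be the last time the legal set of $i$ changed, or 0. If that set contains a dummy item, then $i$ is in the root and $x(j)>0$, as required. Otherwise it contains an item of offset at most $\lambda_t(i)$. This is below $x(j)$: by (3) if $j$ is real, and because $\lambda_t(i)<0$ if $j$ is a dummy.

To choose the set, take each real item with probability $\theta=1/\lceil\sqrt m\,\rceil$, and add one item for each buyer who was missed. The expected size is at most
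$$\theta m+\sum_{i\in N_t}(1-\theta)^{|L_t(i)|}.$$
The method of conditional expectations finds a set of at most this size. For a fixed buyer, the exponents at different times are distinct positive integers. Summing over time gives at most $\theta mn+n/\theta=O(n\sqrt m)$ changes.

*Lower bound.* Let $q\ge5$ be a prime and $r=\lfloor q/4\rfloor$. Take the $rq$ lines of $\mathbb F_q^2$ with $r$ fixed slopes. Each point lies on $r$ of them. The items are the points $a$, a twin $a'$ of each point, and a pool of $rq$ further items. The buyers are as follows.

- Each line is a buyer who likes its points.
- For each point $a$, a buyer $b_a$ likes $a$ and $a'$.
- For each point $a$, a buyer $b'_a$ likes $a'$ and all the pool items.

There are $2q^2+rq$ buyers and as many items. A point is *live* if neither it nor its twin is sold. The adversary has two moves. He *blocks* a live point $a$ by having $b'_a$ take $a'$. He *serves* a line by having it take a live point.

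The history is efficient as long as the remaining lines can be matched to distinct live points. Indeed, $rq$ unblocked points then go to lines in total. For these points, $b_a$ gets $a'$ and $b'_a$ gets a pool item. For all other points, $b_a$ gets $a$ and $b'_a$ gets $a'$.

The adversary repeats the following while lines remain. At the start of each repetition, every remaining line has more than $q/2$ live points.

1. He blocks a cheapest live point. Each remaining line still has at least $(q-1)/2\ge r$ live points, and each point is on at most $r$ lines. By Hall's theorem, the remaining lines can be matched to live points.
2. Following one such matching, he serves lines that have at most $q/2$ live points, until no such line remains.

A blocked point $a$ must go to $b_a$, so it is illegal for every line. By Observation 4.1, just after $a$ is blocked, each remaining line through $a$ has a live point strictly cheaper than $a$. But $a$ was a cheapest live point and its price cannot rise, so that other point has just been marked down. Lines through $a$ share no other point. Hence the block costs at least one change for each remaining line through $a$.

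Each of the $rq$ lines loses at least $q/2$ live points before it is served. Each of the $rq$ serving moves causes at most $r$ such losses. All other losses come from blocks, so the number of changes is at least
$$rq\,(q/2-r)\ge rq^2/4=\Omega(q^3).$$
Take the largest prime $q$ for which the market has at most $n$ buyers, and pad with buyers who each like one private item. Then $q=\Omega(\sqrt n)$, and the bound follows. ∎
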